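# Limits of player-specific steplengths in strongly monotone Nash games with three or more players

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed stochastic approximation (SA) scheme of Yousefian, Nedić and Shanbhag gives each player its own steplength. Its error bounds need order $\kappa^2$ iterations to halve the initial error, where $\kappa$ is the condition number of the game. In two-player zero-sum games, alternating or negative steps are known to lower this order. We show that with three or more players the order $\kappa^2$ cannot be lowered within two classes of predetermined schedules. The first consists of nonnegative, possibly nonperiodic, schedules whose totals over blocks of fixed length are bounded and stay nearly in fixed proportions. The second consists of all schedules of a fixed period, with steplengths of any size and sign. In unconstrained quadratic games an improvement is possible: a forward–backward sweep attains order $\kappa^{3/2}$. We prove this optimal among nonnegative schedules of a fixed period in which the players' totals are comparable.

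## I. Introduction

We study $N$-person stochastic Nash games in which player $i$ solves
$$\min_{x_i\in X_i}\ \mathsf E[f_i(x_i,x_{-i},\xi_i)]. \tag{1}$$
The map $F$ of partial gradients is $\eta$-strongly monotone and $L$-Lipschitz, and $\kappa=L/\eta$. Yousefian, Nedić and Shanbhag [1], [2] let each player take projected stochastic gradient steps with its own steplengths. They require the steplengths at each iteration to differ by a factor of at most $1+\beta$, where $\beta<\eta/L$. They then optimize an error bound over steplengths of size at most $\eta/L^2$. This cap is the reason why the initial error decays on the time scale $\kappa^2$. We ask whether other player-specific steplengths can shorten that time scale.

For simultaneous play with a constant steplength, the order $\kappa^2$ is known to be tight, whereas the extragradient method attains the optimal order $\kappa$ [3], [4], [6]. Less conventional steplengths can do better. Altschuler and Parrilo [9] accelerated gradient descent, which is the case $N=1$, by occasional long steps. For two-player zero-sum games, Zhang et al. [5] showed that alternation gives local order $\kappa$, and Lee et al. [6] proved a global bound of order $\kappa^{3/2}$. Shugart and Altschuler [7] reached order $\kappa$ in such games with steplengths that are sometimes negative, using a randomized schedule for nonlinear problems. In the other direction, Wang et al. [8] showed that asynchronous play may need conditions stronger than monotonicity. These results do not determine what a well-designed schedule can achieve in a general-sum game with a few players.

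We determine the optimal order for the following classes, for every fixed $N\ge3$. The block length or period $P$ is fixed as $\kappa\to\infty$.

| Games | Schedules | Optimal order |
|---|---|---|
| all | nonnegative, with bounded and nearly proportional totals over blocks of length $P$ | $\kappa^2$ |
| all | period at most $P$, any sizes and signs | $\kappa^2$ |
| unconstrained quadratic | nonnegative, period at most $P$ (where $P\ge2N$), comparable totals | $\kappa^{3/2}$ |

The first class contains the rules of [1], together with their cyclic and reshuffled variants. In the second class, the lower bound loses only a polynomial factor in $P$.

Some ingredients have precedents. Goujaud et al. [10] used rotating orbits to rule out acceleration of the heavy-ball method. The forward–backward sweep is Strang's splitting [11]. Our quadratic lower bound resembles the Sheng–Suzuki order barrier for splittings with positive coefficients [12], [13]. That barrier concerns accuracy and does not by itself limit the convergence rate, as [5] shows.

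Section II states the model, and Section III builds the three-player games. Section IV proves the bounds of order $\kappa^2$, and Section V treats quadratic games.

**Notation:** We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota=\sqrt{-1}$. Gradients refer to the real inner product $\operatorname{Re}(x^*y)$. We write $\mathbf 1=(1,1,1)^T$ and $\Lambda=3I-\mathbf 1\mathbf 1^T$. Positive constants $c,C$ may change from line to line, and each proof says what they depend on.

## II. Problem formulation

Let $F_i(x)=\nabla_{x_i}\mathsf E[f_i(x,\xi_i)]$. The players follow
$$x_{k+1,i}=\Pi_{X_i}\big(x_{k,i}-\gamma_{k,i}(F_i(x_k)+w_{k,i})\big). \tag{2}$$
A *schedule* is an array $\{\gamma_{k,i}\}$ fixed in advance. It may depend on $\eta$ and $L$, but not otherwise on the game or on the iterates. A zero steplength means that the player is idle. Each value of $k$ counts as one iteration.

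**Assumption 1.**

(a) The sets $X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex.

(b) The map $F$ is $\eta$-strongly monotone and $L$-Lipschitz on $\prod_iX_i$.

(c) Conditionally on the past, $w_k$ has mean zero and second moment at most $\nu^2$.

From now on, a *game* is one that satisfies Assumption 1, and $x^*$ is its equilibrium. It is *quadratic* if $F$ is affine. For a common steplength $\gamma$, Corollary 1 of [1] gives
$$\mathsf E\|x_{k+1}-x^*\|^2\le(1-2\eta\gamma+L^2\gamma^2)\,\mathsf E\|x_k-x^*\|^2+\gamma^2\nu^2. \tag{3}$$
The choice $\gamma=\eta/L^2$ yields the factor $1-\kappa^{-2}$. This is the upper bound that Section IV matches.

All our lower bounds use $w_k\equiv0$, which is admissible for every $\nu$. They also use $X_i=\mathbb R^{n_i}$ with $n_i\le2$, and $x^*=0$. A player who is not mentioned has cost $\eta x_i^2/2$ and starts at zero. In proofs we rescale so that $L=1$ and $\eta=1/\kappa$.

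## III. A three-player construction

Let each of three players choose a complex number. A matrix $A\in\mathbb C^{3\times3}$ with real diagonal is the gradient map of the costs
$$\tfrac12A_{ii}|x_i|^2+\operatorname{Re}\Big(\bar x_i\sum_{l\ne i}A_{il}x_l\Big).$$
Adding a common convex function $\Psi$ to all three costs adds $\nabla\Psi$ to the map and preserves strong monotonicity.

The first lemma lets us prescribe $A\mathbf 1$ freely. It is the place where three players are needed.

**Lemma 1.** For $v\in\mathbb C^3$, let $e(v)=\frac13\operatorname{Re}(v_1+v_2+v_3)$. Define $B(v)$ by $B_{ii}=e(v)$ and
$$B_{il}=\tfrac13\operatorname{Re}(v_i-v_l)+\tfrac{\iota}{2}\operatorname{Im}(v_i+v_l-v_j),\qquad\{i,l,j\}=\{1,2,3\}.$$
Then $B(v)$ is real-linear in $v$, its Hermitian part is $e(v)I$, and $B(v)\mathbf 1=v$.

*Proof.* The off-diagonal real parts are antisymmetric and the imaginary parts are symmetric. The off-diagonal entries of row $i$ sum to $v_i-e(v)$. ∎

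For a positive vector $m$ with $m_1+m_2+m_3=1$, we have $B(-\iota m)=-\iota H$, where
$$H_{ii}=0,\qquad H_{il}=\tfrac12-m_j,\qquad H\mathbf 1=m.$$
Thus, if the players move at speeds proportional to $1/m_i$, the coupling $-\iota H$ makes them rotate together. A schedule pulls them slightly apart. The next lemma gives a convex potential that pulls them back, with a force that has a radial component.

**Lemma 2.** There is a convex function $\Phi$ on $\mathbb C^3$ with Lipschitz gradient and the following properties.

(a) $\Phi(e^{\iota\phi}x)=\Phi(x)$ for all real $\phi$.

(b) Near the set $\{s\mathbf 1:|s|\le3/2\}$, the function $\Phi$ is a polynomial, and its gradient vanishes on that set.

(c) For real $s\in[0,3/2]$, the Hessian at $s\mathbf 1$ is $y\mapsto\Lambda Q_sy$, where $Q_s$ acts componentwise by
$$Q_sy=(400+2s^2)y+\iota s^2\bar y .$$

*Proof.* For $p,d\in\mathbb C$, put $r^2=|p|^2+|d|^2$ and
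$$q=|p|^2|d|^2+\tfrac12\operatorname{Im}(\bar p^2d^2),\qquad \varphi(p,d)=200|d|^2+\chi(r)q+C_*(r-2)_+^2 .$$
Here $\chi$ is smooth, equals $1$ on $[0,3]$, and vanishes on $[4,\infty)$. The second derivative of $q$ in a direction $(\dot p,\dot d)$ is at least
$$|\dot p|^2|d|^2-12|p||d||\dot p||\dot d|+|p|^2|\dot d|^2\ \ge\ -35|p|^2|\dot d|^2 .$$
Since $35\cdot9<400$, the function $\varphi$ is convex on $\{r\le3\}$. On $\{r\ge3\}$, the Hessian of $(r-2)^2$ is at least $\frac23I$, and the Hessian of $\chi q$ is bounded. Hence $\varphi$ is convex everywhere for large $C_*$, and its gradient is Lipschitz.

Set $\Phi(x)=\sum_{i<l}\varphi(x_i,x_i-x_l)$. Properties (a) and (b) are immediate. Near $(s,0)$, the quadratic part of $\varphi$ is $(200+s^2)|d|^2+\frac{s^2}{2}\operatorname{Im}d^2$. Its gradient is $Q_sd$, which gives (c). ∎

For a real vector $t$ we will use
$$(\Lambda Q_s-\iota H)(\iota st)=s(H+s^2\Lambda)t+\iota s(400+2s^2)\Lambda t. \tag{4}$$

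We now describe $P$ consecutive iterations. Let $\theta_{k,i}$, $0\le k<P$, be real numbers with $\sum_k\theta_{k,i}=1$ for each $i$. They will be the fractions of its total that player $i$ uses at each iteration. Define
$$t_{k,i}=\sum_{j<k}\theta_{j,i},\qquad a_{il}=\sum_k\theta_{k,i}t_{k,l},\qquad g_{il}=\sum_k\theta_{k,i}\theta_{k,l},$$
and let $t_k=(t_{k,1},t_{k,2},t_{k,3})^T$. Expanding $(\sum_k\theta_{k,i})(\sum_k\theta_{k,l})=1$ gives
$$a_{il}+a_{li}=1-g_{il}. \tag{5}$$

**Lemma 3.** Let $G(u)=1-2\sum_{i,l}(H+u\Lambda)_{il}a_{il}$. If $u\ge3/4$, then $G(u)\ge\frac18\max_ig_{ii}$.

*Proof.* Put $\Delta_{il}=\sum_k(\theta_{k,i}-\theta_{k,l})^2$. By (5), $H\mathbf 1=m$ and $\Lambda\mathbf 1=0$,
$$G(u)=\sum_{i,l}(H+u\Lambda)_{il}g_{il}=\sum_im_ig_{ii}+\sum_{i<l}(u-H_{il})\Delta_{il}.$$
Here $u-H_{il}\ge1/4$. Choose $l$ with $m_l\ge1/3$. Then $g_{ii}\le2g_{ll}+2\Delta_{il}\le8G(u)$ for every $i$. ∎

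As we show next, $G$ measures the outward drift of the rotating orbit. Lemma 3 says that no arrangement of the steps cancels it.

## IV. Lower bounds for general games

We first impose the coordination requirement of [1] only on block totals, and only up to fixed factors.

**Assumption 2.** The steplengths are nonnegative. There are $P\ge1$, $\rho\ge1$, factors $r_i\in[1,\rho]$, and numbers $\delta_n\in[0,\rho/L]$ such that, for all $n$ and $i$,
$$r_i\delta_n\le\sum_{k=nP}^{nP+P-1}\gamma_{k,i}\le\Big(1+\frac\eta L\Big)r_i\delta_n .$$

The sequence $\{\delta_n\}$ is otherwise arbitrary. Each player may spread its total over each block in any way.

**Proposition 1 (Block-balanced schedules).** Let $N\ge3$ and let Assumption 2 hold. There are a game and a point $x_0\ne x^*$ such that
$$\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|\qquad\text{for all }k\le c\kappa^2,$$
where $c>0$ depends only on $P$ and $\rho$.

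*Proof.* Constants depend only on $P$ and $\rho$. Let $m_i=r_i^{-1}/(r_1^{-1}+r_2^{-1}+r_3^{-1})$. Let $\psi$ be the gradient of the convex function $\frac12(|s|-1.2)_+^2$ on $\mathbb C$. For a small constant $\omega>0$, take
$$F(x)=\omega\tilde F(x)+\eta x,\qquad \tilde F(x)=\nabla\Phi(x)-\iota Hx+m\,\psi(m^Tx),\qquad x_0=\mathbf 1 .$$
We may assume $\eta\le\omega^2$, since otherwise $c\kappa^2<1$ for small $c$. Then $F$ defines a game, and it commutes with multiplication by $e^{\iota\phi}$.

Write $x=s\mathbf 1+d$ with $s=m^Tx$, and let
$$V=\sum_im_i|d_i|^2=\min_{z\in\mathbb C}\sum_im_i|x_i-z|^2 .$$
Consider a block with $\delta_n>0$. Put $\tau=m_ir_i\delta_n$, which does not depend on $i$, and $\Omega=\omega\tau$. Suppose that the block starts at $x$, with $|s|\le1.4$ and $\|d\|$ below a small constant. By rotation we may take $s\ge0$. A superscript $+$ denotes the end of the block.

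Deleting the term $\eta x$ and rescaling each player's total to exactly $\tau/m_i$ changes $x^+$ by $O(\eta\tau)$. After these changes, the steplengths are $\tau\theta_{k,i}/m_i$.

*Step 1: the players stay together.* By Lemma 2,
$$\tilde F(x)=m(\psi(s)-\iota s)+(\Lambda Q_s-\iota H)d+O(\|d\|^2).$$
Moreover, $x_i^+=x_i-\Omega\tilde F_i(x)/m_i+O(\Omega^2+\eta\tau)$. Since $\mathbf 1^T\Lambda=0$ and $\mathbf 1^THd=m^Td=0$, it follows that
$$s^+=s+\Omega(\iota s-\psi(s))+O(\Omega\|d\|^2+\Omega^2+\eta\tau). \tag{6}$$
We also have
$$\operatorname{Re}d^*(\Lambda Q_s-\iota H)d\ge400\sum_{i<l}|d_i-d_l|^2\ge cV.$$
Take $z=s+\Omega(\iota s-\psi(s))$ in the definition of $V^+$. Young's inequality and $\eta\le\omega^2$ give
$$V^+\le(1-c\Omega)V+C(\Omega^3+\omega\eta\tau). \tag{7}$$

The last term is $O(\Omega\omega^2)$, so (7) preserves a bound $V\le C\omega^2$. Under this bound, (6) gives
$$|s^+|=|s|-\Omega(|s|-1.2)_++O(\Omega\omega).$$
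Thus $|s|$ changes by $O(\omega)$ per block and decreases whenever $|s|\ge1.3$. For small $\omega$, induction shows that $V\le C\omega^2$ and $|s|\le1.4$ at the start of every block.

*Step 2: the orbit drifts outward.* Suppose $0.9\le s\le1.1$, so that $\psi$ vanishes throughout the block. Index the iterations of the modified block by $0\le k<P$. Then
$$x_k=x+\iota\Omega s\,t_k+O(\Omega\|d\|+\Omega^2),$$
$$\tilde F(x_k)=\tilde F(x)+\Omega(\Lambda Q_s-\iota H)(\iota st_k)+O(\Omega\|d\|+\Omega^2).$$
The increment of $s$ over this block is $-\Omega\sum_{k,i}\theta_{k,i}\tilde F_i(x_k)$. By (4), for some bounded real number $h$,
$$s^+=s+\iota\Omega s-\tfrac12\Omega^2s\,(1-G(s^2))+\iota\Omega^2h+O(\Omega\|d\|^2+\Omega^3+\eta\tau).$$
Lemma 3 and $g_{ii}\ge1/P$ give $G(s^2)\ge1/(8P)$. Taking the modulus, we obtain
$$|s^+|\ge|s|+c\Omega^2-C(\Omega V+\Omega^3+\eta\tau). \tag{8}$$

*Step 3: summation.* Let $U=|s|-C'V$, where the constant $C'$ is large enough that (7) absorbs the term $\Omega V$ in (8). Fix $\omega$ sufficiently small. Every block that starts with $0.9\le|s|\le1.1$ then satisfies
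$$U^+-U\ge c\omega^2\tau^2-C\eta\tau\ge-C\eta^2/\omega^2 .$$
A block that starts with $|s|>1.1$ ends with $U^+\ge1$, and initially $U=1$. By induction, $|s|\ge U\ge0.9$ for the first $c\kappa^2$ blocks. Within a block, each coordinate stays within $O(\omega)$ of the starting value of $s$. Hence $|x_{k,i}|\ge1/2$ for $i=1,2,3$ and $k\le c\kappa^2$. ∎

**Remark:** These iterates satisfy $|x_{k,i}|<2$. Proposition 1 therefore also holds with compact strategy sets, as required by the adaptive rule of [1].

For periodic schedules we can drop all restrictions on size, ratio and sign. Let $\gamma_{k+P,i}=\gamma_{k,i}\in\mathbb R$ and $T_i=\sum_{k<P}\gamma_{k,i}$. We say that the schedule *stalls* on a game if, for some $x_0\ne x^*$,
$$\|x_{nP}-x^*\|\ge\|x_0-x^*\|\qquad\text{for all }n.$$

**Lemma 4.** Let $\kappa\ge10P^2$ and $L=1$. Either the schedule stalls on a quadratic game, or the following hold for every $i$:

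(a) $|T_i|\le4P^2$ and $\sum_{k<P}\gamma_{k,i}^2\le24P^4$.

(b) If $F(x)=\eta x$ and only player $i$ starts away from zero, then
$$\|x_{nP}\|\ge\exp\big(-n(\eta T_i+24P^4\eta^2)\big)\|x_0\| .$$

*Proof.* Let $\pi(u)=\prod_{k<P}(1-\gamma_{k,i}u)$. If $|\pi(u)|>1$ for some $u\in[\eta,1]$, the schedule stalls on $F(x)=ux$.

Otherwise we use Markov's inequality [14]: a polynomial $p$ of degree at most $P$ satisfies $\max_{[0,1]}|p'|\le2P^2\max_{[0,1]}|p|$. With $M=\max_{[0,1]}|\pi|$, it gives $M\le1+2P^2\eta M$, so $M\le2$. Hence $|\pi'(0)|\le4P^2$ and $|\pi''(0)|\le8P^4$. Part (a) follows from $T_i=-\pi'(0)$ and $\sum_k\gamma_{k,i}^2=\pi'(0)^2-\pi''(0)$.

In particular, $|\eta\gamma_{k,i}|\le1/2$. Part (b) follows from $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$. ∎

When $T_1,T_2,T_3>0$, we use the notation of Section III with
$$\tau=\Big(\sum_{i\le3}T_i^{-1}\Big)^{-1},\qquad m_i=\tau/T_i,\qquad\theta_{k,i}=\gamma_{k,i}/T_i. \tag{9}$$
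Note that $\frac13\min_{i\le3}T_i\le\tau\le\min_{i\le3}T_i$.

**Proposition 2 (Periodic schedules of any sign).** Let $N\ge3$ and $\kappa\ge10P^2$. For every real schedule of period $P$, there are an unconstrained game and a point $x_0\ne x^*$ such that
$$\|x_{nP}-x^*\|\ge\exp(-CP^8n/\kappa^2)\,\|x_0-x^*\|\qquad\text{for all }n\ge0,$$
where $C$ is an absolute constant.

*Proof.* All constants are absolute. By Lemma 4, we may assume that its part (a) holds and that $T_i>C_0P^8\eta$ for all $i$, with $C_0$ large. We construct a game on which the schedule stalls.

Let $R=5P^{5/2}$, so that $\sum_k|\gamma_{k,i}|\le R$. Let $\Theta=\max_{i\le3}\sum_k|\theta_{k,i}|$. Then $\Theta\ge1$ and $\tau\Theta\le R$. For a small constant $c_0$, set
$$\varepsilon=\frac{c_0}{P},\qquad\omega=\frac{\varepsilon}{R\Theta},\qquad\Omega=\omega\tau,\qquad\mu=\omega\Omega\Theta^2 .$$
These numbers satisfy
$$\Omega\Theta^2\le\varepsilon,\qquad\mu\le\varepsilon\omega,\qquad R\mu=\varepsilon\Omega\Theta,\qquad R\omega\le\varepsilon.$$

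Let $C_1\ge1$ be a constant with $C_1\varepsilon\le1$. For $v$ in the ball $\|v+\iota\omega m\|\le C_1\mu$, consider
$$F(x)=\omega\nabla\Phi(x)+B(v)x,\qquad x_0=\mathbf 1 .$$
This map is $C\omega$-Lipschitz, and $F(\mathbf 1)=v$. For $k\le P$,
$$x_{k,i}-1=\iota\Omega t_{k,i}+O(C_1R\mu)-\sum_{j<k}\gamma_{j,i}(F_i(x_j)-v_i).$$
The last sum is at most $C\varepsilon\max_{j\le P}\|x_j-\mathbf 1\|$ in modulus. Hence that maximum is $O(\Omega\Theta)$, and
$$x_k=\mathbf 1+\iota\Omega t_k+O(C_1\varepsilon\Omega\Theta).$$
Since $B(v)=-\iota\omega H+O(C_1\mu)$, Lemma 2 and (4) give
$$F(x_k)-v=\omega\Omega\big(H+(1+402\iota)\Lambda\big)t_k+O(C_1\varepsilon\omega\Omega\Theta). \tag{10}$$

The equation $x_P=e^{\iota\Omega}\mathbf 1$ is equivalent to $v=Z(v)$, where
$$Z_i(v)=\frac{1-e^{\iota\Omega}}{T_i}-\sum_{k<P}\theta_{k,i}(F_i(x_k)-v_i).$$
The map $Z$ is continuous. By (10),
$$Z_i(v)=-\iota\omega m_i+\omega\Omega\Big[\frac{m_i}2-\sum_l\big(H+(1+402\iota)\Lambda\big)_{il}a_{il}\Big]+O(C_1\varepsilon\mu). \tag{11}$$
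Because $|a_{il}|\le\Theta^2$, the middle term is $O(\mu)$. Choose $C_1$ large and then $c_0$ small. Then $Z$ maps the ball into itself, and Brouwer's theorem gives a fixed point $v$.

Sum the real parts in (11), and apply Lemma 3 with $\max_ig_{ii}\ge\Theta^2/P$. For small $c_0$,
$$3e(v)=\tfrac12\omega\Omega\,G(1)+O(C_1\varepsilon\mu)\ge\frac{\mu}{32P}=\frac{c_0^2\,\tau}{800P^8}.$$
For large $C_0$ we obtain $e(v)\ge\eta$. Since also $C\omega\le1$, the map $F$ defines a game with $x^*=0$. It commutes with rotations, so $x_{nP}=e^{\iota n\Omega}\mathbf 1$ for all $n$. ∎

**Remark:** The bound is of order $\kappa^{2-o(1)}$ even when the period grows as $\kappa^{o(1)}$. The case $n=1$ applies to any $P$ consecutive iterations. Thus no $P$-step analog of (3) can have a contraction factor below $\exp(-CP^8/\kappa^2)$.

## V. Quadratic games

The games of Section IV are nonlinear. For unconstrained quadratic games, the cap $\eta/L^2$ can be raised by a factor of order $\sqrt\kappa$.

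**Proposition 3 (Forward–backward sweeps).** Consider an unconstrained quadratic game. Let the players move one at a time, in the repeating order $1,\dots,N,N,\dots,1$, with steplength $0<\gamma\le c_N\eta^{1/2}L^{-3/2}$. Then, for all $n\ge0$,
$$\mathsf E\|x_{2Nn}-x^*\|^2\le2e^{-2\eta\gamma n}\,\mathsf E\|x_0-x^*\|^2+C_N\gamma\nu^2/\eta .$$
The positive constants $c_N,C_N$ depend only on $N$.

*Proof.* Take $x^*=0$ and $F(x)=Ax$. Let $S=(A+A^T)/2$, and let $D$ be the block-diagonal part of $A$. The blocks of $D$ are Hessians, so $D$ is symmetric and $0\preceq D\preceq I$.

For distinct players $i,l$, a sweep contains exactly two pairs of moves in which $l$ precedes $i$. For $i=l$ it contains one. The noise-free sweep is therefore
$$M=I-2\gamma A+\gamma^2(2A-D)A+O(\gamma^3).$$
With $W=I-\gamma D/2$, direct multiplication gives
$$M^TWM-W=-4\gamma S+4\gamma^2(SA+A^TS)+O(\gamma^3).$$
Since $\eta I\preceq S\preceq I$ and $\|A\|\le1$, we have $8\gamma^2|x^TSAx|\le\gamma x^TSx+16\gamma^3\|x\|^2$. Hence, for $\gamma\le c_N\sqrt\eta$,
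$$M^TWM\preceq W-(3\eta\gamma-C_N\gamma^3)I\preceq(1-2\eta\gamma)W .$$
The noise in one sweep adds a conditionally centered vector with second moment at most $C_N\gamma^2\nu^2$. Iterating and using $\frac12I\preceq W\preceq I$ proves the claim. ∎

With the largest allowed $\gamma$, the initial error decays on the time scale $\kappa^{3/2}$. We now show that a more elaborate pattern of fixed length cannot improve this order, as long as the steps are nonnegative and the totals comparable.

Define $J$ by $(Jx)_l=x_{l+1}-x_{l-1}$, with indices modulo $3$. Then $J^T=-J$, $J\mathbf 1=0$ and $\|J\|=\sqrt3$, so $\Lambda\pm\iota J\succeq0$. For nonnegative $\theta$, let $\operatorname{Cov}_l$ denote the bilinear covariance of two functions of $k$ under the probabilities $\theta_{k,l}$. Set
$$\mathcal A=\sum_{i,l}J_{il}a_{il},\qquad\mathcal V_l=\operatorname{Cov}_l\big((Jt_k)_l,(Jt_k)_l\big),\qquad\bar g=\sum_{i<l}g_{il}.$$
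Here $\bar g$ measures simultaneous moves and $\mathcal A$ measures the cyclic orientation of the schedule. Both vanish for the forward–backward sweep.

**Lemma 5.** There is $c_P>0$ such that, for all nonnegative $\theta$,
$$|\mathcal A|+\sum_l\mathcal V_l+\bar g\ge c_P.$$

*Proof.* By compactness, it suffices to show that these quantities cannot all vanish. Suppose that they do. Then at most one player moves at each iteration. Also, $(Jt_k)_l$ equals a constant $b_l$ whenever player $l$ moves, and $\sum_lb_l=\mathcal A=0$. The coordinates of $u_k=Jt_k-b$ therefore sum to zero.

A move of player $l$ adds to $u_k$ a positive multiple of column $l$ of $J$. Coordinate $l$ of $u_k$ is zero before this move and, as $J_{ll}=0$, also after it. When the moving player changes, two coordinates of $u_k$ vanish, and hence $u_k=0$.

All three players move, so there are at least three maximal runs of moves by a single player. The second run starts and ends at $u=0$. Yet it adds a positive multiple of a nonzero column of $J$, a contradiction. ∎

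**Proposition 4 (Lower bound for quadratic games).** Let $N\ge3$ and $\kappa\ge10P^2$. Consider a nonnegative schedule of period $P$ with $\max_iT_i\le\rho\min_iT_i$. There are an unconstrained quadratic game and a point $x_0\ne x^*$ such that
$$\|x_{nP}-x^*\|\ge\exp(-Cn/\kappa^{3/2})\,\|x_0-x^*\|\qquad\text{for all }n\ge0,$$
where $C$ depends only on $P$ and $\rho$.

*Proof.* Constants depend only on $P$ and $\rho$. By Lemma 4, we may assume $C_0\sqrt\eta<T_i\le4P^2$ for all $i$, where $C_0$ will be chosen last. We use (9), and note that $\tau\le T_i\le C\tau$ for $i\le3$. It suffices to find a quadratic game on which the schedule stalls.

*Step 1: simultaneous moves.* Let players $i\ne l$ play the game on $\mathbb C^2$ with matrix
$$\begin{pmatrix}\eta&\sqrt{1-\eta^2}\\-\sqrt{1-\eta^2}&\eta\end{pmatrix}.$$
Iteration $k$ has determinant at least $(1-\eta\gamma_{k,i})(1-\eta\gamma_{k,l})(1+\frac12\gamma_{k,i}\gamma_{k,l})$. A period therefore has determinant at least
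$$e^{-2\eta(T_i+T_l)}\big(1+\tfrac12T_iT_lg_{il}\big).$$
If this is at least $1$, the schedule stalls on an eigenvector. Otherwise, for all three pairs together,
$$\bar g\le C\eta/\tau\le C\tau/C_0^2. \tag{12}$$

*Step 2: a rotating orbit.* Let $\Gamma_k=\operatorname{diag}(\gamma_{k,i})_{i\le3}$, $T=\sum_k\Gamma_k$ and $\hat\theta_k=T^{-1}\Gamma_k$. For $F(x)=Ax$, one period acts as $I-Y(A)A$, where
$$Y(A)=T-TY_1T+TY_2T+O(\tau^4\|A\|^3),$$
$$Y_1=\sum_{j<k}\hat\theta_kA\hat\theta_j,\qquad Y_2=\sum_{j<k<k'}\hat\theta_{k'}A\Gamma_kA\hat\theta_j .$$
For small $\|A\|$, it follows that
$$Y(A)^{-1}=T^{-1}+Y_1+(Y_1TY_1-Y_2)+O(\tau^2\|A\|^3). \tag{13}$$

Let $\varepsilon>0$ be a small constant, and choose $\sigma=\pm1$ with $\sigma\mathcal A\ge0$. Put
$$z=\sigma(\iota\varepsilon^3-\varepsilon^2),\qquad A_0=zJ+\varepsilon^3\Lambda,\qquad\omega=\varepsilon^4,\qquad\Omega=\omega\tau .$$
The matrix $A_0$ has real diagonal, and $A_0\mathbf 1=0$. Its Hermitian part is $\varepsilon^3(\Lambda+\sigma\iota J)\succeq0$.

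Consider the map
$$v\mapsto(1-e^{\iota\Omega})\,Y(A_0+B(v))^{-1}\mathbf 1$$
on the ball $\|v+\iota\omega m\|\le\omega$. By (13), its values are $-\iota\omega m+O(\varepsilon^6\tau)$. Brouwer's theorem gives a fixed point $v$. For $A=A_0+B(v)$ we have $A\mathbf 1=v$, and so
$$(I-Y(A)A)\mathbf 1=e^{\iota\Omega}\mathbf 1,\qquad A=A_0-\iota\omega H+O(\varepsilon^6\tau). \tag{14}$$
Also $\|A\|\le1$. It remains to show that $e(v)\ge\eta$.

*Step 3: strong monotonicity.* Let $y=\mathbf 1^TY(A)^{-1}\mathbf 1$. Substituting $\sum_{k'>k}\hat\theta_{k'}\mathbf 1=\mathbf 1-t_{k+1}$ into (13) gives
$$y=\frac1\tau+\sum_{i,l}A_{il}a_{il}+\sum_lT_l\operatorname{Cov}_l\big((A^Tt_{k+1})_l,(At_k)_l\big)+O(\varepsilon^6\tau). \tag{15}$$
By (5) and (14), the imaginary part of the first sum is
$$\varepsilon^3|\mathcal A|-\omega/2+O(\varepsilon^4\bar g+\varepsilon^6\tau).$$

In the second sum, replacing $A$ by $A_0$ costs $O(\varepsilon^6\tau)$. We have $A_0^T=-zJ+\varepsilon^3\Lambda$. The terms containing $\Lambda$ have imaginary part $O(\varepsilon^6\tau)$. The remaining term is
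$$-z^2\sum_lT_l\operatorname{Cov}_l\big((Jt_{k+1})_l,(Jt_k)_l\big),\qquad\text{where }\operatorname{Im}(-z^2)=2\varepsilon^5 .$$
Since $(Jt_{k+1})_l-(Jt_k)_l=\theta_{k,l+1}-\theta_{k,l-1}$, each covariance here equals $\mathcal V_l+O(\bar g)$.

Finally, $3e(v)=\operatorname{Re}[(1-e^{\iota\Omega})y]$. By (15), $\tan(\Omega/2)\operatorname{Re}y=\omega/2+O(\varepsilon^6\tau)$. Therefore
$$\frac{3e(v)}{\sin\Omega}=\operatorname{Im}y+\tan\frac\Omega2\operatorname{Re}y=\varepsilon^3|\mathcal A|+2\varepsilon^5\sum_lT_l\mathcal V_l+O(\varepsilon^4\bar g+\varepsilon^6\tau).$$

Given $\varepsilon$, inequality (12) yields $\bar g\le\varepsilon^2\tau$ once $C_0$ is large. By Lemma 5, the right side is then at least $\varepsilon^5\tau(c_P-C\varepsilon)$. Fix $\varepsilon$ small. We obtain $e(v)\ge c\tau^2\ge cC_0^2\eta/9$, where $c$ does not depend on $C_0$. For large $C_0$, the matrix $A$ defines a game, and the schedule stalls on it by (14). ∎

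Define the *rate* of a schedule on a class of games as the supremum of all $\lambda$ such that
$$\limsup_{k\to\infty}k^{-1}\log\|x_k-x^*\|\le-\lambda$$
for every noise-free game in the class and every starting point. Inequality (3) and Propositions 2–4 give the following.

**Corollary 1 (Optimal periodic rates).** Fix $N\ge3$, $P\ge2N$ and $\rho\ge1$, and let $\kappa\to\infty$.

(a) On all games, the best rate of a real schedule of period at most $P$ is of exact order $\kappa^{-2}$.

(b) On unconstrained quadratic games, the best rate of a nonnegative schedule of period at most $P$ with $\max_iT_i\le\rho\min_iT_i$ is of exact order $\kappa^{-3/2}$.

## VI. Concluding remarks

With three or more players, the time scale $\kappa^2$ in the bounds of [1] cannot be shortened by block-balanced schedules or by schedules of fixed period, even when the latter use negative steps. In unconstrained quadratic games, nonnegative schedules of fixed period with comparable totals can shorten it to $\kappa^{3/2}$ and no further. These statements concern the decay of the initial error, which dominates when the noise is small.

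We have not proved a lower bound for every schedule. Steplengths that depend on the iterates are not covered, nor are nonperiodic schedules outside Assumption 2. We also do not know whether Proposition 4 holds without the bound on the ratio of totals.

## References

[1] F. Yousefian, A. Nedić, and U. V. Shanbhag, "A distributed adaptive steplength stochastic approximation method for monotone stochastic Nash games," arXiv:1303.4476, 2013.

[2] F. Yousefian, A. Nedić, and U. V. Shanbhag, "Distributed adaptive steplength stochastic approximation schemes for Cartesian stochastic variational inequality problems," arXiv:1301.1711, 2013.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," arXiv:2001.00602, 2020.

[4] A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas, "Linear lower bounds and conditioning of differentiable games," arXiv:1906.07300, 2019.

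[5] G. Zhang, Y. Wang, L. Lessard, and R. Grosse, "Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization," arXiv:2102.09468, 2021.

[6] J. Lee, H. Cho, and C. Yun, "Fundamental benefit of alternating updates in minimax optimization," arXiv:2402.10475, 2024.

[7] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[8] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879, 2023.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[11] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

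[12] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, 1989.

[13] M. Suzuki, "General theory of fractal path integrals with applications to many-body theories and statistical physics," *J. Math. Phys.*, vol. 32, 1991.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
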